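# Fusing Online Learners to Match the Best Split of Their Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that learn a common parameter, each with its own online algorithm designed for its own geometry. We introduce the Barycentric Fusion Algorithm (BFA), which uses these algorithms as black boxes. Its regret is within a factor $O(\sqrt{\log M})$ of the smallest total guarantee obtainable by splitting every gradient among the agents in hindsight. This benchmark can be polynomially smaller than the guarantee of the best single algorithm. We then design a selecting signal that runs at most one agent per round and competes, within the same factor, with the best of all $M^K$ selecting signals over $K$ rounds. Neither result needs contraction, strong convexity or a dwell time. Finally, we prove that the factor $\sqrt{\log M}$ is optimal in both cases, even for learners that are not black-box reductions. Two applications follow, one to adaptive preconditioning and one to interpolation between geometries.

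## 1. Introduction

An online learning algorithm is built for a particular kind of data. Gradient descent suits gradients of small Euclidean length, exponential weights suits gradients with small entries, and a preconditioned method suits gradients concentrated in a few directions. When several agents learn one parameter from a stream that mixes these kinds, each of their algorithms may be a poor fit for the stream as a whole.

Gadginmath, Tripathi and Pasqualetti [1] proposed letting every agent keep its algorithm and fusing the updates, one agent at a time. Their analysis assumes a strongly convex cost, contraction in comparable metrics, and slow switching. Two broader questions lie behind it. Can unrelated algorithms be fused so that each is charged only for the data that suits it? And how should the data be allocated among them? We answer both and determine the price of fusion up to a constant.

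### 1.1 Problem Statement

Let $X\subset\mathbb R^n$ be compact and convex. In round $k$ the agents commit to a parameter $x_k\in X$. New data then determine a convex cost $F_k$, with subgradient $g_k$ at $x_k$. The regret is
$$\mathcal R(K)=\max_{u\in X}\sum_{k=1}^K\big(F_k(x_k)-F_k(u)\big)\le\max_{u\in X}\sum_{k=1}^K\langle g_k,x_k-u\rangle .$$

Agent $i\in\{1,\dots,M\}$ has a seminorm $|\cdot|_i$ on parameters. It measures gradients by the dual
$$N_i(z)=\sup\{\langle z,\xi\rangle:|\xi|_i\le1\}\in[0,\infty].$$
Its deterministic algorithm $\mathcal A^i$ holds a *proposal* $y^i\in\mathbb R^n$, which changes only when the algorithm is called with a vector $z$ satisfying $N_i(z)<\infty$. All we know about $\mathcal A^i$ is that, for every finite sequence of calls and every $u\in X$,
$$\sum_r\langle z_r,y^i_r-u\rangle\le\Big(\sum_rN_i(z_r)^2\Big)^{1/2},\tag{1}$$
where $y_r^i$ is the proposal before call $r$. Constants are absorbed into the seminorm.

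Scale-free regularized-leader methods satisfy (1) for any bounded strongly convex regularizer [2]. We will often use the following case. Let $Q\succeq0$ satisfy $(x-u)^\top Q(x-u)\le1$ on $X$. A *gradient agent* runs projected gradient descent with adaptive steps on $Q^{1/2}X$ and proposes any preimage in $X$ of its iterate. On a set of diameter at most one, this method has regret at most $(2\sum_r\|v_r\|^2)^{1/2}$ against gradients $v_r$ [3]. Hence (1) holds with $|x|^2=x^\top Qx/2$.

Our first benchmark is the total guarantee under the **best split** of the data:
$$B=\inf\Big\{\sum_{i}\Big(\sum_{k}N_i(f^i_k)^2\Big)^{1/2}:\ \sum_if_k^i=g_k\text{ for all }k\Big\}.$$
Given bounds $L^i_k\ge N_i(g_k)$, our second benchmark is the total guarantee under the **best selecting signal**:
$$S=\min_{\pi:\{1,\dots,K\}\to\{1,\dots,M\}}\ \sum_i\Big(\sum_{k:\pi(k)=i}(L_k^i)^2\Big)^{1/2}.$$
Clearly $B\le S$, and constant signals recover the guarantee of the best single agent. Both benchmarks compare guarantees, not realized losses.

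The gain from splitting can be large. Let $X$ consist of the probability vectors of Euclidean norm at most $n^{-1/4}$. Let one agent run exponential weights and another run gradient descent. Suppose each gradient is a signed coordinate vector plus a vector with entries $\pm n^{-1/4}$. Either agent alone, and every selecting signal, has a guarantee of order at least $\sqrt K$. Sending the first part to gradient descent and the second to exponential weights gives $B=O(n^{-1/4}\sqrt{K\log n})$.

### 1.2 Related Work

Cutkosky [4] combines unconstrained parameter-free learners by adding their iterates. This splits the comparator among the learners, but each is still charged for the whole gradient. We address the dual operation. On constrained domains, Bhaskara et al. [5] match the best single guarantee within a factor $O(M)$, or $O(\log M)$ with randomization, and Chen et al. [6] combine base learners through an experts algorithm. These methods compete with individual algorithms. Treating all $M^K$ signals as experts gives only a linear regret bound.

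Adaptive gradient methods [7, 8, 9] compete with the best preconditioner in hindsight. The unified analysis in [10] requires the preconditioners to come from a matrix algebra.

Several of our tools are borrowed. The fusing step is the constraint reduction of Cutkosky and Orabona [11], applied in a product space to the set on which all agents agree. It also resembles response-based approachability [12]. The weight updates follow online covering and facility location [13, 14], and the rounding uses exponential clocks as in [15]. The general competitive ratios in that literature contain one or two full logarithms, whereas we need the square root of one. The lower bound repeats the nodes of a mistake tree, as in [16].

### 1.3 Contributions

We give a deterministic fusion with regret $O(\sqrt{\log M})\,B$ (Theorem 1). We give a randomized fusion that runs at most one agent per round and has expected regret $O(\sqrt{\log M})\,S$ (Theorem 2). Neither needs the horizon or the scale of the data. Neither bound has an additive term, and the factors do not depend on the dimension or on how the seminorms compare. Theorem 3 provides matching lower bounds. To our knowledge, these are the first black-box guarantees for either benchmark.

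## 2. Barycentric Fusion Algorithm (BFA)

BFA maintains a weight $w^i\ge0$ for each agent. For a list of vectors $z=(z^1,\dots,z^M)$, define
$$\rho_2(z)=\Big(\sum_i\frac{N_i(z^i)^2}{w^i}\Big)^{1/2},\qquad \rho_1(z)=\sum_i\frac{N_i(z^i)}{\sqrt{w^i}},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. Both satisfy the triangle inequality and have compact convex unit balls.

**Fusing.** Let $\rho$ be one of these two functions. Given the proposals, take a saddle point $(x,m)$ of
$$\min_{x\in X}\ \max_{\rho(m)\le1}\ \sum_i\langle m^i,x-y^i\rangle .\tag{2}$$
It exists by the minimax theorem. For $\rho_2$, the point $x$ is a barycenter: it minimizes $\sum_iw^i|x-y^i|_i^2$ over $X$. For $\rho_1$, it minimizes $\max_iw^i|x-y^i|_i^2$. The list $m$ records the agents' disagreement and is used to correct their inputs.

**Splitting.** Put $q_i(\xi)=\frac12w^i|\xi|_i^2$ if $|\xi|_i\le1$, and $q_i(\xi)=\infty$ otherwise. After observing $g$, choose
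$$\xi\in\arg\max_{\zeta}\Big(\langle g,\zeta\rangle-\sum_iq_i(\zeta)\Big),\qquad g^i\in\partial q_i(\xi),\qquad\sum_ig^i=g.\tag{3}$$
Lemma 3 shows that these choices exist. Clip each share by setting $h^i=g^i\min\{1,w^i/N_i(g^i)\}$, with $h^i=0$ if $g^i=0$.

**Remark 1 (Scalar fusing variables).** A scalar fusing variable, as used in [1], cannot replace (2) under assumption (1) alone. Take $X=[-1,1]^2$ and two gradient agents with $Q_i=e_ie_i^\top/4$. Each agent determines only one coordinate, so both may always propose points on the diagonal. Any scalar mixing rule started at the origin then stays on the diagonal. If $g_k$ is $e_1$ or $-e_2$ according to a fair coin, its expected regret against $(-1,1)$ is $K$. Yet $B\le4\sqrt K$.

**Remark 2 (What the fusion uses).** For gradient agents, the barycenter is $(\sum_iw^iQ_i)^{-1}\sum_iw^iQ_iy^i$ whenever this point exists and lies in $X$. This has the form of the inverse-covariance weighting discussed in [1]. In general, BFA needs $X$, the seminorms and the proposals, and we assume that (2) and (3) are solved exactly. It never reads or overwrites the internal state of a local algorithm. It does share gradient information.

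> **Algorithm 1: BFA**
>
> **Initialize:** $w^i_1=0$ for all $i$. **For** $k=1,2,\dots$:
>
> 1. Solve (2) with $\rho_2$ and weights $w_k$ to obtain $(x_k,m_k)$. Play $x_k$.
> 2. Observe $g_k$. Compute $\xi_k$ and the clipped shares $h_k$ from (3).
> 3. Call each $\mathcal A^i$ with $z_k^i=h_k^i-\rho_2(h_k)\,m_k^i$.
> 4. Set $c_k=\langle g_k,\xi_k\rangle$ and $w^i_{k+1}=w_k^i(1+|\xi_k|_i^2)+c_k/M$.

## 3. Regret and Design of the Selecting Signal

We use the following assumptions. The second is needed only when one agent runs at a time.

**(A1)** Every agent satisfies (1), and every $g_k$ is a sum of vectors $f^i$ with $N_i(f^i)<\infty$.

**(A2)** The costs $F_k$ and numbers $L_k^i\in(0,\infty]$ are fixed before play and revealed in round $k$, after $x_k$ is chosen. They satisfy $N_i(g_k)\le L_k^i$ for every choice of $x_k$, and $\underline L_k:=\min_iL_k^i<\infty$.

Thus $L_k^i$ is a Lipschitz constant of the current cost in the geometry of agent $i$. For nonzero linear costs, one can take $L_k^i=N_i(g_k)$.

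**Theorem 1 (BFA matches the best split).** *Under (A1), for every $K$ and every sequence of costs, possibly chosen adaptively, Algorithm 1 satisfies*
$$\mathcal R(K)\le6\sqrt{\log_2(8M)}\;B.$$

The proof is in Appendix B.

To run only one agent per round, we must concentrate the weight on few agents before knowing which ones will be useful. We keep a mass $\mu(i,\lambda)\ge0$ for every agent $i$ and every *level* $\lambda\in2^{\mathbb Z}$. This mass is a fractional decision to give agent $i$ the weight $\lambda$. Define
$$\Gamma_k(c)=\sum_{(i,\lambda):\,(L_k^i)^2/\lambda\le c}\mu_k(i,\lambda),\qquad c_k=\min\big\{\underline L_k,\ \inf\{c>0:\Gamma_k(c)\ge1\}\big\},\tag{4}$$
where $\inf\emptyset=\infty$.

> **Algorithm 2: Switched BFA**
>
> **Initialize:** $\mu_1\equiv0$. Draw independent exponential variables $\theta(i,\lambda)$ of mean one. **For** $k=1,2,\dots$:
>
> 1. Set $w_k^i=\sup_\lambda\lambda\min\{1,\mu_k(i,\lambda)/\theta(i,\lambda)\}^2$.
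> 2. Solve (2) with $\rho_1$ and weights $w_k$ to obtain $(x_k,m_k)$. Play $x_k$.
> 3. Observe $g_k$ and the $L_k^i$, and compute $c_k$ from (4). If $c_k=\underline L_k$, go to step 6.
> 4. Choose $j$ minimizing $(L_k^j)^2/w_k^j$. Let $h_k$ have $g_k$ in position $j$ and zeros elsewhere. Set $z_k=h_k-\rho_1(h_k)m_k$.
> 5. If $z_k\ne0$, select $\sigma(k)=i$ with probability $p^i_k=N_i(z_k^i)\big/\big(\sqrt{w_k^i}\,\rho_1(z_k)\big)$. Call only this agent, with input $z_k^i/p_k^i$.
> 6. Multiply the mass of each pair with $(L_k^i)^2/\lambda<c_k$ by $1+c_k/\lambda$. Then give mass $1/M$ to each pair of zero mass with $\lambda\le2\sum_{r\le k}c_r$. The result is $\mu_{k+1}$.

The variables $\theta$ can be drawn as needed, since levels below a value already found in step 1 cannot affect the supremum.

**Theorem 2 (One agent per round matches the best selecting signal).** *Under (A1) and (A2), for every $K$, Algorithm 2 satisfies*
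$$\mathbb E\,\mathcal R(K)\le88\sqrt{\log_2(2M)}\;S.$$

**Theorem 3 (The price of fusion is optimal).** *Let $M\ge4$ and $D=\lfloor\log_4M\rfloor$. There are a simplex $X$ and $M$ gradient agents with the following property. For every integer $\tau\ge1$ and every online learner, possibly randomized, some fixed sequence of $K=\tau D^2$ linear costs gives*
$$\mathbb E\,\mathcal R(K)\ge\frac{\sqrt D}{17}\,B>0.$$
*For $\tau=1$, the same holds with $S$ in place of $B$, where $L_k^i=N_i(g_k)$.*

These theorems are proved in Appendices C and D.

**Remark 3 (Other regret rates).** Suppose that, instead of (1), agent $i$ only guarantees regret $R_i(t)$ after $t$ calls with inputs satisfying $N_i\le1$. Suppose that the costs are fixed in advance and each $g_k$ satisfies $N_j(g_k)\le1$ for some $j$. Run steps 2, 4 and 5 with all weights equal to one and with this $j$, halving each input. The inputs are admissible because $\rho_1(z_k)\le2$. Lemma 1 and the unbiased sampling in step 5 give
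$$\mathbb E\,\mathcal R(K)\le2\max_{K_1+\dots+K_M\le K}\ \sum_iR_i(K_i).$$
Thus any finite family of such no-regret algorithms fuses into a no-regret algorithm for the union of their data classes.

## 4. Applications

### 4.1 Adaptive preconditioning over an arbitrary dictionary

For $H\succeq0$, write $g^\top H^{-1}g=\sup_\xi(2\langle g,\xi\rangle-\xi^\top H\xi)$. This is finite exactly on the range of $H$.

**Corollary 1.** *For gradient agents with matrices $Q_1,\dots,Q_M$, BFA satisfies*
$$\mathcal R(K)\le6\sqrt{2\log_2(8M)}\ \inf_{H\in\operatorname{conv}\{Q_1,\dots,Q_M\}}\Big(\sum_kg_k^\top H^{-1}g_k\Big)^{1/2}.$$
*No learner has a factor $o(\sqrt{\log M})$ for all dictionaries.*

*Proof.* By Theorems 1 and 3, it suffices to show that the infimum equals $B/\sqrt2$.

Suppose $H=\sum_i\alpha_iQ_i$ and $g_k=H\zeta_k$. The split $f_k^i=\alpha_iQ_i\zeta_k$ has $N_i(f_k^i)^2=2\alpha_i^2\zeta_k^\top Q_i\zeta_k$. Cauchy–Schwarz gives $B^2\le2\sum_k\zeta_k^\top H\zeta_k=2\sum_kg_k^\top H^{-1}g_k$.

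Conversely, take a split with finite $b_i=(\sum_kN_i(f_k^i)^2)^{1/2}$, not all zero, and let $\alpha_i=b_i/\sum_jb_j$. Then
$$2\langle g_k,\xi\rangle-\xi^\top H\xi=\sum_i\big(2\langle f_k^i,\xi\rangle-2\alpha_i|\xi|_i^2\big)\le\sum_i\frac{N_i(f_k^i)^2}{2\alpha_i}.$$
Summing over $k$ gives $\sum_kg_k^\top H^{-1}g_k\le(\sum_ib_i)^2/2$. ∎

Coordinate matrices give the benchmark of diagonal AdaGrad. The corollary also covers overlapping blocks, overcomplete dictionaries and noncommuting preconditioners. It shows that AdaGrad's constant competitive ratio cannot extend to all such families.

### 4.2 Interpolating between two algorithms

Fusion also produces learners for geometries that no agent was designed for. Write $\phi_U(g)=\max_{u\in U}\langle g,u\rangle$. Call an algorithm *$\gamma$-adapted* to a symmetric convex body $U$ if it satisfies (1) on $U$ with $N=\gamma\phi_U$. Given two such bodies and finitely many positive pairs $(\alpha_j,\beta_j)$, put
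$$X_j=\alpha_jU_0\cap\beta_jU_1,\qquad U=\Big\{\sum_jr^ju^j:\ u^j\in X_j,\ r\ge0,\ \|r\|\le1\Big\}.$$
For $\alpha_j=2^{j\vartheta}$ and $\beta_j=2^{j(\vartheta-1)}$, this is the unit ball of the real interpolation space with parameters $(\vartheta,2)$, truncated to finitely many scales [17].

**Corollary 2.** *Copies of two algorithms that are $\gamma$-adapted to $U_0$ and $U_1$ can be fused into one that is $(17\gamma+2)$-adapted to $U$, regardless of the number of scales.*

*Proof.* For each $j$, scale the two algorithms' proposals by $\alpha_j$ and $\beta_j$, and fuse them on $X_j$ to obtain iterates $x_k^j$. We have
$$\phi_{X_j}(g)=\min_f\big(\alpha_j\phi_{U_0}(f)+\beta_j\phi_{U_1}(g-f)\big).$$
Theorem 1 therefore bounds the regret on $X_j$ by $12\sqrt2\,\gamma(\sum_k\phi_{X_j}(g_k)^2)^{1/2}$.

Following the separation of magnitude and direction in [11], play $\sum_jr_k^jx_k^j$. Learn $r_k$ by adaptive gradient descent on $\{r\ge0,\|r\|\le1\}$, with gradients $(\langle g_k,x_k^j\rangle)_j$. The regret against $\sum_jr^ju^j$ equals
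$$\sum_{k,j}(r_k^j-r^j)\langle g_k,x_k^j\rangle+\sum_jr^j\sum_k\langle g_k,x_k^j-u^j\rangle .$$
Now $\phi_U^2=\sum_j\phi_{X_j}^2$, and the set of radii has diameter at most $\sqrt2$. So the first term is at most $2(\sum_k\phi_U(g_k)^2)^{1/2}$. By Cauchy–Schwarz, the second is at most $17\gamma$ times the same square root. ∎

## 5. Conclusions and Future Work

Online algorithms with unrelated geometries can be fused using only their regret guarantees. Allocating the data without knowing the future costs a factor $\Theta(\sqrt{\log M})$. This holds both for splitting gradients among all agents and for selecting one agent per round. It remains to find the best price for algorithms with different regret exponents, and to determine what is possible when the agents' seminorms are hidden.

## Appendix A. Fusing Transfers the Regret to the Agents

**Lemma 1.** *Let $(x,m)$ solve (2). Let $s=\rho(h)<\infty$ and $z=h-sm$. Then $\rho(z)\le2s$, and for every $u\in X$,*
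$$\Big\langle\sum_ih^i,x-u\Big\rangle\le\sum_i\langle z^i,y^i-u\rangle .$$

*Proof.* The first claim is the triangle inequality. If $s=0$, then $h=z=0$. Otherwise $h/s$ is feasible in (2), and the two saddle inequalities give
$$\sum_i\langle h^i,x-y^i\rangle\le s\sum_i\langle m^i,x-y^i\rangle\le s\sum_i\langle m^i,u-y^i\rangle .$$
Add $\sum_i\langle h^i,y^i-u\rangle$ to both ends. ∎

**Lemma 2.** *Assume (1), and let $x,u\in X$.*

*(a) For every $i$ and $z$, we have $\langle z,x-u\rangle\le2N_i(z)$.*

*(b) Suppose the weights are nondecreasing and agent $i$ receives $v_k^i$ in round $k$. Suppose $v_k^i=0$ whenever the agent is not called or $w_k^i=0$. Then*
$$\sum_{k,i}\langle v_k^i,y_k^i-u\rangle\le\Big(\sum_iw^i_{K+1}\Big)^{1/2}\Big(\sum_{k,i}\frac{N_i(v_k^i)^2}{w_k^i}\Big)^{1/2}.$$

*Proof.* For (a), assume $N_i(z)<\infty$. Applying (1) to a single call with $z$ or $-z$ gives $|\langle z,y_1^i-u\rangle|\le N_i(z)$ throughout $X$. Use this at $x$ and at $u$.

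For (b), inequality (1) and monotonicity bound the contribution of agent $i$ by
$$(w^i_{K+1})^{1/2}\Big(\sum_k\frac{N_i(v_k^i)^2}{w_k^i}\Big)^{1/2}.$$
Sum over $i$ and apply Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 1

**Lemma 3.** *The choices in (3) exist. With $a^i=|\xi|_i\in[0,1]$, $s=\rho_2(h)$ and $d=\sum_iN_i(g^i-h^i)$, we have*
$$s^2=\sum_iw^i(a^i)^2,\qquad\langle g,\xi\rangle=s^2+d.$$

*Proof.* By (A1), $g$ annihilates the common kernel of the seminorms. Modulo this kernel, (3) maximizes a continuous function over a compact set, so $\xi$ exists. The origin is interior to the domain of every $q_i$. Hence $g\in\partial(\sum_iq_i)(\xi)=\sum_i\partial q_i(\xi)$, which gives the shares.

Fix $i$ and put $r=N_i(g^i)$. The point $\xi$ maximizes $\langle g^i,\cdot\rangle-q_i$, so $r$ is finite. By the definition of $N_i$, the maximum equals $\max_{0\le a\le1}(ra-w^ia^2/2)$. Since $\langle g^i,\xi\rangle\le ra^i$, equality must hold here, and $a^i$ must solve this scalar problem.

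Thus $r=w^ia^i$ if $a^i<1$, and $r\ge w^i$ if $a^i=1$. In both cases
$$N_i(h^i)=w^ia^i,\qquad\langle g^i,\xi\rangle=w^i(a^i)^2+N_i(g^i-h^i).$$
Summing over $i$ proves the claims. ∎

Write $C=\sum_{k\le K}c_k$ and $V=\sum_{k\le K}s_k^2$. Lemma 3 gives $c_k\ge0$ and $\sum_kd_k=C-V$.

**The regret is at most $3C$.** The weights are nondecreasing. Their sum increases by $s_k^2+c_k\le2c_k$ in round $k$, so
$$\sum_iw^i_{K+1}\le2C.\tag{5}$$
Apply Lemma 1 to the clipped shares and Lemma 2(a) to the remainders. This gives
$$\langle g_k,x_k-u\rangle\le\sum_i\langle z_k^i,y_k^i-u\rangle+2d_k,\qquad\rho_2(z_k)^2\le4s_k^2 .$$
By Lemma 2(b) and the inequality $2\sqrt{2CV}\le C+2V$,
$$\mathcal R(K)\le2\sqrt{2CV}+2(C-V)\le3C.$$

**Comparison of $C$ with $B$.** Assume $C>0$, and let $k_0$ be the first round with $\sum_{k\le k_0}c_k\ge C/2$. Then $\sum_{k\ge k_0}c_k\ge C/2$, and $w^i_{k_0+1}\ge C/(2M)$ for every $i$. Together with (5), the weight update gives
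$$\prod_{k>k_0}\big(1+(a_k^i)^2\big)\le4M.$$
Since $2^t\le1+t$ on $[0,1]$, it follows that $\sum_{k\ge k_0}(a_k^i)^2\le1+\log_2(4M)=\log_2(8M)$.

For any split $g_k=\sum_if_k^i$ of finite cost, we conclude that
$$\frac C2\le\sum_{k\ge k_0}\langle g_k,\xi_k\rangle\le\sum_i\sum_{k\ge k_0}N_i(f_k^i)\,a_k^i\le\sqrt{\log_2(8M)}\sum_i\Big(\sum_kN_i(f_k^i)^2\Big)^{1/2}.$$
Hence $C\le2\sqrt{\log_2(8M)}\,B$. ∎

## Appendix C. Proof of Theorem 2

The masses and the numbers $c_k$ depend only on the $L_k^i$. By (A2), they are deterministic. Write $C=\sum_{k\le K}c_k$ and $\Lambda=\log_2(2M)\ge1$.

**Properties of the masses.** In each round, the levels with positive mass are bounded above. Thus $\Gamma_k$ vanishes near zero and is a right-continuous step function with finitely many jumps on every bounded interval. Three facts follow:

- $c_k>0$.
- The pairs multiplied in step 6 have total mass less than one.
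- If $c_k<\underline L_k$, then $\Gamma_k(c_k)\ge1$.

A multiplied pair satisfies $c_k/\lambda<c_k^2/(L_k^i)^2\le1$. Hence no mass ever exceeds $2$.

The multiplications in round $k$ increase $\sum_{i,\lambda}\lambda\mu(i,\lambda)$ by at most $c_k$. All the initial grants of mass together contribute $\sum_{\lambda\le2C}\lambda\le4C$. Therefore
$$\sum_{i,\lambda}\lambda\,\mu_{K+1}(i,\lambda)\le5C.\tag{6}$$

**Comparison of $C$ with $S$.** We claim that $C\le8\sqrt\Lambda\,S$. We may assume $C>S$. Fix an optimal signal $\pi$ and put $b_i=(\sum_{k:\pi(k)=i}(L_k^i)^2)^{1/2}$. Let $k_0$ be the first round with $\sum_{k\le k_0}c_k\ge C/2$.

For each $i$ with $b_i>0$, choose the level satisfying
$$\frac{b_i}{2\sqrt\Lambda}<\lambda_i\le\frac{b_i}{\sqrt\Lambda}.$$
Since $\lambda_i\le S<C$, the pair $(i,\lambda_i)$ has mass at least $1/M$ after round $k_0$. The rounds $k>k_0$ with $\pi(k)=i$ are of two kinds.

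- If $c_k\le(L_k^i)^2/\lambda_i$, the numbers $c_k$ sum to at most $b_i^2/\lambda_i\le2\sqrt\Lambda\,b_i$.
- Otherwise, the mass of $(i,\lambda_i)$ is multiplied by $1+c_k/\lambda_i\ge2^{c_k/\lambda_i}$. It can grow by a total factor of at most $2M$. These $c_k$ therefore sum to at most $\lambda_i\Lambda\le\sqrt\Lambda\,b_i$.

Finally, $c_{k_0}\le\underline L_{k_0}\le S$. Hence $C/2\le S+3\sqrt\Lambda\,S$, which proves the claim.

**Rounding loses only a constant.** The exponential density is at most one, so
$$\mathbb E\min\{1,\mu/\theta\}^2\le\int_0^\infty\min\{1,\mu/t\}^2\,dt=2\mu .$$
Bounding the supremum in step 1 by a sum and using (6) gives
$$\mathbb E\sum_iw^i_{K+1}\le10C.\tag{7}$$

Call round $k$ *active* if $c_k<\underline L_k$. For such a round, put $\ell_k=\min_i(L_k^i)^2/w_k^i$. Let $\Theta$ be the minimum of $\theta(i,\lambda)/\mu_k(i,\lambda)$ over the pairs of positive mass counted in $\Gamma_k(c_k)$. Then $\Theta$ is exponential with rate $\Gamma_k(c_k)\ge1$.

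The minimizing pair satisfies $w_k^i\ge\lambda/\max\{1,\Theta^2\}$ and $(L_k^i)^2/\lambda\le c_k$. Therefore
$$\mathbb E\,\ell_k\le c_k(1+\mathbb E\Theta^2)\le3c_k.\tag{8}$$

**The regret.** Let $u$ minimize $\sum_kF_k$ over $X$. By (A2), it is deterministic. Let $\Delta$ be the sum of $c_k$ over the inactive rounds. By Lemma 2(a), these rounds contribute at most $2\Delta$.

Condition on all the variables $\theta$. The weights are then fixed and nondecreasing, and the remaining randomness has finitely many outcomes. In an active round, let $v_k^i$ be the input actually sent to agent $i$, with $v_k^i=0$ if it is not called. Given the past, $v_k^i$ has mean $z_k^i$. Moreover, for every outcome,
$$\sum_i\frac{N_i(v_k^i)^2}{w_k^i}=\rho_1(z_k)^2\le4\rho_1(h_k)^2\le4\ell_k .$$
Lemmas 1 and 2(b) give
$$\mathbb E[\mathcal R(K)\mid\theta]\le2\Delta+\Big(\sum_iw_{K+1}^i\Big)^{1/2}\Big(4\sum_{k\text{ active}}\ell_k\Big)^{1/2}.$$
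Take expectations and apply Cauchy–Schwarz with (7) and (8):
$$\mathbb E\,\mathcal R(K)\le2\Delta+\sqrt{120\,C(C-\Delta)}\le2\Delta+11\Big(C-\frac\Delta2\Big)\le11C\le88\sqrt\Lambda\,S.\qquad∎$$

## Appendix D. Proof of Theorem 3

**The agents.** Let $\Omega=\{-1,1\}^{D\times D}$, and let $X$ be the simplex of probability vectors on $\Omega$. Write $\mathbf 1_P$ for the indicator vector of $P\subset\Omega$.

Let $\mathcal P$ be a family of subsets that covers each point at most $\kappa$ times. The map $x\mapsto(\langle\mathbf 1_P,x\rangle)_{P\in\mathcal P}$ sends each vertex of $X$ to a zero-one vector with at most $\kappa$ ones. Its image therefore has diameter at most $\sqrt{2\kappa}$. Hence
$$Q=\frac1{2\kappa}\sum_{P\in\mathcal P}\mathbf 1_P\mathbf 1_P^\top$$
defines a gradient agent. For $P\in\mathcal P$ we have $|\langle\mathbf 1_P,x\rangle|\le2\sqrt\kappa\,|x|$, and so
$$N(\pm\mathbf 1_P)\le2\sqrt\kappa.\tag{9}$$

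For $j\in\{1,\dots,D\}$ and a sign matrix $\nu$ with $j-1$ rows and $D$ columns, let $P_\nu$ be the set of matrices whose first $j-1$ rows are $\nu$. We use two kinds of agents.

- The *prefix agent* uses all the sets $P_\nu$. Here $\kappa=D$.
- For each column $l$ and each $b\in\{-1,1\}^D$, the *column agent* $(l,b)$ uses the sets $\{\omega\in P_\nu:\omega_{jl}=-b_j\}$. Here $j$ is arbitrary, and column $l$ of $\nu$ must equal $(b_1,\dots,b_{j-1})$.

For a matrix in one of a column agent's sets, $j$ is the first row in which its column $l$ differs from $b$. The matrix therefore determines both $j$ and $\nu$. So these sets are disjoint, and $\kappa=1$.

There are $1+D2^D\le4^D\le M$ agents. Add copies to reach $M$, which cannot increase $B$ or $S$.

**The costs.** We generate a matrix $\omega^*$ row by row, spending $\tau$ rounds on each entry. At entry $(j,l)$, let $\nu$ consist of the first $j-1$ rows of $\omega^*$. Put $P=P_\nu$ and $P^\pm=\{\omega\in P:\omega_{jl}=\pm1\}$.

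Draw the $\tau$ gradients independently and uniformly from
$$\mathbf 1_{P^+},\qquad\mathbf 1_{P^-},\qquad-\mathbf 1_P .$$
Let $t^+,t^-,t^0$ count the three outcomes. Set $\omega^*_{jl}=1$ if $t^+\le t^-$, and $\omega^*_{jl}=-1$ otherwise. This construction does not depend on the learner.

**Every learner has large regret.** The three possible gradients sum to zero, so the learner's expected cost is zero.

During the rounds for one entry, the vertex $\omega^*$ pays $\min\{t^+,t^-\}-t^0$. This has mean $-\frac12\mathbb E|Z|$, where $Z=t^+-t^-$. We have
$$\mathbb EZ^2=\frac{2\tau}3,\qquad\mathbb EZ^4=\frac{2\tau}3+\frac{4\tau(\tau-1)}3\le3(\mathbb EZ^2)^2 .$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{2\tau}/3$. Summing over the entries and averaging over the sequences, we find a fixed sequence for which
$$\mathbb E\,\mathcal R(K)\ge\frac{D^2\sqrt{2\tau}}6.\tag{10}$$

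**Every sequence has a good split.** Let $b^l$ be column $l$ of $\omega^*$. At entry $(j,l)$, let $E$ be the one of $P^+,P^-$ that does not contain $\omega^*$. Then $E$ belongs to the family of agent $(l,b^l)$.

Each gradient at this entry is $\mathbf 1_E$, $-\mathbf 1_P$ or $\mathbf 1_P-\mathbf 1_E$. Give its $\mathbf 1_P$ term to the prefix agent and its $\mathbf 1_E$ term to agent $(l,b^l)$. The prefix agent receives at most $\tau D^2$ terms. Each of the $D$ column agents used receives at most $\tau D$ terms. By (9),
$$B\le2\sqrt D\sqrt{\tau D^2}+2D\sqrt{\tau D}=4D^{3/2}\sqrt\tau .\tag{11}$$
Since $\sqrt2/24>1/17$, inequalities (10) and (11) prove the claim for $B$.

If $\tau=1$, a drawn set $P^\pm$ never contains $\omega^*$, so the gradient $\mathbf 1_P-\mathbf 1_E$ does not occur. The split above then assigns every gradient to a single agent. Thus (11) also bounds $S$. ∎
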